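# SING with Adam: A Sharp Limit to Plug-and-Play Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** SING centers and normalizes the gradient of each layer before handing it to a host optimizer, in practice Adam(W). We ask whether the host keeps its convergence, and we show that Adam does not. With exact gradients and for every learning rate schedule, the combination increases the loss at every step of a three-parameter least-squares problem. We then locate the boundary between convergence and divergence. For layers of fan-in $n$, the critical condition number is $\big(\frac{\sqrt{n-1}+1}{\sqrt{n-1}-1}\big)^2\approx1+4/\sqrt n$, up to an explicit correction that vanishes with the numerical stabilizer. Below it, small learning rates give convergence on every strongly convex loss. Above it, the iterates can diverge on a quadratic. With mini-batch noise, they can diverge almost surely on $\frac12\|x\|^2$, from every initialization. Finally, we prove that centering the output of Adam restores the complexity guarantee of SING.

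## 1 Introduction

Many training techniques modify the gradient and leave the optimizer untouched. Gradient centralization [2] subtracts the mean of each row of a weight gradient. SING, introduced by Courtois, Scieur, Morel, Arias and Eboli [1], also divides each parameter tensor by its norm. It is presented as plug-and-play, meaning that the host optimizer should retain its good properties.

The convergence theorems of [1] concern a plain gradient step, whereas the experiments mostly use AdamW [3, 4]. The authors list this gap as a limitation. With a gradient step, the method is a projected descent and the mean of each row of weights never moves. Adam rescales each coordinate separately, so it does move the means. Centering has meanwhile erased the part of the gradient that would correct this motion. This raises a question: *on which losses does Adam still converge once SING is plugged in?*

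**Contributions.** We first show that the combination can be an ascent method on a one-sample regression, whatever the learning rates (Theorem 3.1). Weight decay, softplus calibration and LookAhead, all used in [1], do not restore convergence.

Our main result identifies the critical condition number (Theorems 3.2 and 3.3). It is set by the fan-in and tends to $1$ as the layers get wider. For a $768\times768$ layer and the usual stabilizer, it lies between $1.154$ and $1.156$. With gradient noise, even condition number $1$ is unsafe (Theorem 3.4). A second centering removes all of these failures and adds no hyper-parameter (Theorem 3.5).

Section 2 defines the iterates and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 gives worked examples and limitations. All proofs are in Appendix A.

## 2 Algorithm

We minimize $F:\mathbb R^p\to\mathbb R$. The coordinates are split into $D$ tensors $I_1,\dots,I_D$, each of size at most $N$. A weight tensor is further split into *rows*, one per output unit, whose length is the fan-in. We write $n$ for the largest row length and assume $n\ge3$.

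The centralization $\phi$ subtracts from each row its mean and leaves the other tensors, such as biases, unchanged. It is an orthogonal projector. We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_\phi=\|\phi(g)\|$. The standardized gradient of [1] is

$$S(g)=\frac{\phi(g)}{\Gamma(\phi(g))+\epsilon},\qquad \Gamma(y)_i=\|y_{I_k}\|\quad\text{for } i\in I_k. \tag{1}$$

Products, quotients and scalar functions of vectors act entrywise.

Let $g_t$ be the exact or mini-batch gradient at $x_t$, and let $u_t=S(g_t)$. Bias-corrected Adam computes

$$m_t=\sum_{j=0}^ta_{t,j}u_{t-j},\qquad v_t=\sum_{j=0}^tb_{t,j}u_{t-j}^2,\qquad d_t=\frac{m_t}{\sqrt{v_t}+\epsilon}, \tag{2}$$

with the probability weights $a_{t,j}=\frac{(1-\beta_1)\beta_1^j}{1-\beta_1^{t+1}}$ and $b_{t,j}=\frac{(1-\beta_2)\beta_2^j}{1-\beta_2^{t+1}}$. The iterates of Adam + SING are

$$x_{t+1}=x_t-\eta_td_t. \tag{3}$$

Throughout, $0\le\beta_1<\sqrt{\beta_2}<1$ and $0<\epsilon\le1/50$. We use the same $\epsilon$ in (1) and (2), as both default to $10^{-8}$. A *schedule* is a bounded sequence $\eta_t>0$ such that $\tau_t=\sum_{s<t}\eta_s\to\infty$.

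## 3 Theoretical Analysis

Theorem 3.1 exhibits the failure, and Theorems 3.2 and 3.3 determine when it can occur with exact gradients. Theorems 3.4 and 3.5 treat stochastic gradients.

### 3.1 Ascent on a single sample

Consider a linear unit trained on one input $\omega$. As $\epsilon\to0$, the first update is parallel to $\operatorname{sign}\phi(\omega)$. It goes uphill when $\langle\omega,\operatorname{sign}\phi(\omega)\rangle<0$, that is, when the below-average features have a larger sum than the above-average ones. The moment estimates never correct this.

**Theorem 3.1 (Ascent).** *Let $\omega$ equal $(2,\dots,2,3)$ on a row of length $n$ and zero elsewhere. Run (3) with exact gradients on $F(x)=\frac12\langle\omega,x\rangle^2$. For every schedule and every $x_0$ with $|\langle\omega,x_0\rangle|\ge2\epsilon$,*

$$|\langle\omega,x_{t+1}\rangle|\ge|\langle\omega,x_t\rangle|+\eta_t/4\qquad\text{for all }t.$$

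*In particular, the loss increases at every step and $F(x_t)\ge\tau_t^2/32$.*

The proof covers the rest of the training recipe of [1]. The statement is unchanged under softplus calibration [5] with parameter at least $35$. With a decoupled weight decay $0<\lambda\le1/(8\epsilon)$ such that $\lambda\eta_t\le1$, we get $\liminf F(x_t)\ge1/(32\lambda^2)$, although the decay pulls toward a minimizer. LookAhead [6] changes neither this limit nor the divergence when $\lambda=0$. Adam with gradient centralization alone [2, Algorithm 2] also diverges on this example when $|\langle\omega,x_0\rangle|\ge1$.

### 3.2 The critical condition number

The previous loss has a singular Hessian, so one may hope that a moderate condition number suffices. Let $\mathcal F_{\mu,L}$ be the set of $C^2$ functions with $\mu I\preceq\nabla^2F\preceq LI$, where $\mu>0$. Define

$$\rho=\frac{L-\mu}{L+\mu},\qquad \rho_n=\frac{2\sqrt{n-1}}n,\qquad \gamma=\sqrt N\,\epsilon\ln(1+1/\epsilon).$$

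As in [1], the target is a point where $\|\nabla F\|_\phi=0$.

**Theorem 3.2 (Critical condition number).** *Consider (3) with exact gradients, for any number of tensors and rows.*

*(i) If $\rho<\rho_n-2\gamma$, there is $\bar\eta>0$ with the following property. For every $F\in\mathcal F_{\mu,L}$, every $x_0$ and every schedule with $\limsup\eta_t<\bar\eta$, the iterates converge to a point $x_\infty$ with $\|\nabla F(x_\infty)\|_\phi=0$.*

*(ii) If $\rho>\rho_n+\gamma$, there are a quadratic $F\in\mathcal F_{\mu,L}$ and $c>0$ with the following property. For every schedule, there is an open set of initializations from which $F(x_t)\ge c\tau_t^2$ for all $t$. This set contains balls of arbitrarily large radius.*

Up to the correction $\gamma$, the transition thus occurs when $L/\mu$ equals

$$\kappa_n=\frac{1+\rho_n}{1-\rho_n}=\left(\frac{\sqrt{n-1}+1}{\sqrt{n-1}-1}\right)^2=1+\frac4{\sqrt n}+O\!\left(\frac1n\right).$$

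This value depends neither on $\beta_1,\beta_2$ nor on the number of tensors. By translating $F$ in (ii), any given bounded set of initializations can be made to diverge.

The threshold compares two angles. The update is roughly the sign vector of a centered vector, so it contains both signs. Among such sign vectors, $(1,\dots,1,-1)$ is closest to the constant direction, and the sine of their angle is $\rho_n$. A Hessian with spectrum in $[\mu,L]$ can turn a vector by an angle whose sine is at most $\rho$. When $\rho>\rho_n$, it can turn the update past the constant direction, which reverses its centered part.

The bound $\bar\eta$ in (i) depends on $\epsilon$ and may be very small. For a single row, we remove this restriction and find the same threshold.

**Theorem 3.3 (Arbitrary learning rates).** *Let the parameters form one row, so that $p=n$. Assume $\beta_1\le\beta_2$ and $\rho<\rho_n$. There is $C$, depending only on $(n,\rho,\beta_1,\beta_2)$, such that the following holds whenever $\epsilon\le1/C$. For every $F\in\mathcal F_{\mu,L}$, every $x_0$ and every constant learning rate $\eta>0$, the iterates (3) with exact gradients satisfy*

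$$\|\nabla F(x_t)\|_\phi\le C\big(\eta L\ln(1/\epsilon)+\epsilon\big)\qquad\text{for all }t\ge\frac{C\|\nabla F(x_0)\|_\phi}{\eta L}.$$

### 3.3 Divergence under noise

Skewed noise biases the updates of Adam. After centering, nothing opposes a bias along the mean of a row, so it accumulates.

**Theorem 3.4 (Divergence at condition number one).** *Let the parameters form one row, and fix a batch size $B\ge1$ and $\sigma>0$. There are a finitely supported random vector $\xi$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$, and constants $c,\bar\eta>0$ with the following property. Run (3) on $F(x)=\frac12\mathbb E\|x-\xi\|^2$ with independent mini-batches of $B$ i.i.d. samples. For every $x_0$ and every schedule with $\limsup\eta_t<\bar\eta$, almost surely*

$$\limsup_{t\to\infty}\frac{\max_ix_{t,i}}{\tau_t}\le-c.$$

*In particular, every weight tends to $-\infty$.*

This problem satisfies the smoothness and variance assumptions of [1]. The theorem covers every schedule that tends to zero.

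### 3.4 Convergence with a second centering

We now center the update as well as the gradient:

$$x_{t+1}=x_t-\eta\,\phi(d_t). \tag{4}$$

These iterates preserve the mean of every row. Let $K=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}$.

**Theorem 3.5 (Convergence with a second centering).** *Let $F\ge0$ be $L$-smooth and possibly non-convex. Let $g_t$ average $B$ independent unbiased gradients of variance at most $\sigma^2$. The iterates (4) satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|_\phi\le(1+\epsilon)\left(\frac{F(x_0)}{\eta T}+\frac{4K\sigma\sqrt p}{\sqrt B}+\frac{7K^2pL\eta}{1-\beta_2}\right)+\epsilon^2.$$

Any precision $\delta\ge2\epsilon^2$ is therefore reached with $O(\delta^{-2})$ iterations and $O(\delta^{-4})$ samples. These are the orders proved in [1] for a gradient step. The proof also applies with $\phi=I$, so the normalization is not what causes the divergence.

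## 4 Related Work

The closest works are [1] and [2]. Both run a centered gradient through Adam, and both base their analysis on its interpretation as a projected gradient step. We know of no earlier divergence result or condition-number threshold for either combination.

It is known that Adam can turn gradients of zero sum into updates of non-zero sum. Stollenwerk and Stollenwerk [7] use this to explain the shift of the mean word embedding. Shirodkar [8] studies the drift of Adam along symmetries of the loss and builds equivariant preconditioners. In those works the zero sum comes from the structure of the loss. Here it is imposed by the algorithm, and the drift changes the remaining gradient. This feedback is what produces the threshold.

The classical counterexamples to Adam use gradients that vary from one sample to the next [9], and they exist for any fixed batch size [10]. Dereich et al. [11] show that asymmetric noise keeps Adam from converging to the minimizer of a quadratic. Theorem 3.4 builds on this bias and on the rare large gradients of [9, 10]. Toint [12] gives a noiseless counterexample for a fixed step size. Theorems 3.1 and 3.2 concern convex quadratics, need no noise and hold for every schedule. They therefore include the regime of large $\beta_2$ and small steps in which Adam itself has guarantees [13, 14].

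We borrow several tools. The view of Adam as a sign method is developed in [15]. The largest angle by which a positive definite matrix turns a vector is classical [16]. Lemma A.3 adapts the bound of Xie and Li [17, Section 4.1] on the average size of Adam's updates. Projecting after the preconditioner is not new either: AdamP [18] does so for a different projector, and we recall such an option in public implementations of gradient centralization. The contribution of Theorem 3.5 is the guarantee.

## 5 Examples

### 5.1 Worked values

Table 1 shows the first step on the problem of Theorem 3.1. Table 2 evaluates $\kappa_n$ for common layer shapes.

| Adam | SGD + SING | Adam + SING | Iterates (4) |
|---|---|---|---|
| $-7\eta$ | $-\sqrt{2/3}\,\eta$ | $+\eta$ | $-4\eta/3$ |

*Table 1: Change in a positive residual $\langle\omega,x\rangle$ for $\omega=(2,2,3)$, in the limit $\epsilon\to0$.*

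| Layer | $n$ | $\kappa_n$ |
|---|---|---|
| Three inputs | 3 | 33.97 |
| $3\times3$ depthwise convolution | 9 | 4.38 |
| Linear, width 384 | 384 | 1.227 |
| Linear, width 768 | 768 | 1.155 |
| $3\times3$ convolution, 512 channels | 4608 | 1.061 |

*Table 2: Critical condition numbers. For a $768\times768$ layer and $\epsilon=10^{-8}$, we have $\rho_n\approx0.0721$ and $\gamma\approx1.4\times10^{-4}$.*

### 5.2 Limitations

Our negative results are worst-case statements. They contradict neither the theorems nor the experiments of [1], and we have not tested (4) on neural networks. Theorem 3.2 leaves a window of width $3\gamma$ in $\rho$. Theorem 3.3 treats a single row, and its constant is not explicit. In Theorem 3.4, the noise distribution depends on $B$ and on $\beta_1,\beta_2,\epsilon$.

## 6 Conclusion

SING does not preserve the convergence of Adam. With exact gradients, convergence on all strongly convex losses stops at a condition number of about $1+4/\sqrt n$. With noise, it fails at condition number one. Centering the update restores both the conservation of the mean and the convergence guarantee. It remains to be seen whether the motion of the means helps or hurts on real networks.

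## References

[1] A. Courtois, D. Scieur, J.-M. Morel, P. Arias, T. Eboli. SING: A plug-and-play DNN training technique. arXiv:2305.15997, 2023.

[2] H. Yong, J. Huang, X. Hua, L. Zhang. Gradient centralization: A new optimization technique for deep neural networks. ECCV, 2020.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[4] I. Loshchilov, F. Hutter. Decoupled weight decay regularization. ICLR, 2019.

[5] Q. Tong, G. Liang, J. Bi. Calibrating the adaptive learning rate to improve convergence of ADAM. Neurocomputing, 2022.

[6] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

[7] F. Stollenwerk, T. Stollenwerk. Better embeddings with Coupled Adam. arXiv:2502.08441, 2025.

[8] T. P. Shirodkar. Dead-direction conditioners: Gauge-equivariant preconditioning for deep networks. arXiv:2606.29176, 2026.

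[9] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[10] R. Wang, D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607, 2022.

[11] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

[12] Ph. L. Toint. Divergence of the ADAM algorithm with fixed-stepsize: A (very) simple example. arXiv:2308.00720, 2023.

[13] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[14] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

[15] L. Balles, P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. ICML, 2018.

[16] K. Gustafson. The angle of an operator and positive operator products. Bull. Amer. Math. Soc., 1968.

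[17] S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.

[18] B. Heo et al. AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights. ICLR, 2021.

## A Theorems & Proofs

We use the notation

$$\psi(z)=\frac z{|z|+\epsilon},\qquad\Psi(z)=\int_0^z\psi,\qquad y_t=\phi(\nabla F(x_t)),\qquad h_t=\psi\big(S(\nabla F(x_t))\big).$$

The function $\psi$ is odd and increasing, and it is subadditive on $[0,\infty)$. Let $\bar L=(L+\mu)/2$. If $F\in\mathcal F_{\mu,L}$, then $\|\nabla^2F-\bar LI\|\le\rho\bar L$, hence

$$\|\nabla F(x')-\nabla F(x)-\bar L(x'-x)\|\le\rho\bar L\|x'-x\|. \tag{5}$$

We fix a row of length $n$ and let $\nu$ be the centered unit vector supported on it with entries

$$\nu=\alpha(-1,\dots,-1,n-1),\qquad\alpha=\frac1{\sqrt{n(n-1)}}\ge\frac1n.$$

### A.1 Ascent

**Proof of Theorem 3.1.** We have $\phi(\omega)=\sqrt{1-1/n}\,\nu$. Let $r_t=\langle\omega,x_t\rangle$. By symmetry we may take $r_0\ge2\epsilon$. Suppose that $r_s\ge2\epsilon$ for all $s\le t$. Then $u_s=\psi(r_s\sqrt{1-1/n})\,\nu$, with a coefficient in $[\frac12,1]$. Hence $m_t=M\nu$ and $\sqrt{v_t}=Q|\nu|$ for some $M,Q\in[\frac12,1]$, and

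$$-\langle\omega,d_t\rangle=\frac{2(n-1)M\alpha}{Q\alpha+\epsilon}-\frac{3(n-1)M\alpha}{(n-1)Q\alpha+\epsilon}\ge\frac MQ\left(\frac{2(n-1)}{1+n/25}-3\right)\ge\frac M{2Q}\ge\frac14. \tag{6}$$

Here the parenthesis increases with $n$ and exceeds $\frac12$ at $n=3$. Thus $r_{t+1}\ge r_t+\eta_t/4$, which closes the induction. ∎

We now check the variants listed after the theorem.

- *Softplus.* The bound (6) only needs the denominator in (2) to lie in $[\sqrt{v_t},\sqrt{v_t}+1/50]$. This holds for $\beta^{-1}\ln(1+e^{\beta\sqrt{v_t}})$ when $\beta\ge35$.
- *Weight decay.* We get $r_{t+1}-\frac1{4\lambda}\ge(1-\lambda\eta_t)(r_t-\frac1{4\lambda})$. This preserves $r_t\ge2\epsilon$ and gives $\liminf r_t\ge\frac1{4\lambda}$.
- *LookAhead.* Each cycle ends with a convex combination of its first and last points, with a fixed weight $\theta>0$ on the last. This preserves $r_t\ge2\epsilon$. If $\lambda=0$, a cycle raises $r$ by at least $\frac\theta4\sum\eta_t$. If $\lambda>0$, it multiplies $(\frac1{4\lambda}-r)_+$ by at most $1-\theta+\theta\prod(1-\lambda\eta_t)$. The product of these factors over all cycles is zero because $\tau_t\to\infty$.
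- *No normalization.* If $u_s=\phi(g_s)$ and $r_0\ge1$, induction gives $M,Q\in[\frac12,r_t]$. All but the last inequality in (6) still hold, so $r_{t+1}\ge r_t+\eta_t/(4r_t)$ and $r_t\to\infty$.

### A.2 The critical condition number

Theorem 3.2 relies on two lemmas. The first compares Adam with the memoryless map $\psi\circ S$.

**Lemma A.1.** *For any sequence $(g_t)$, we have $|d_{t,i}|\le K$. Moreover, for any $g\in\mathbb R^p$ and $y=\phi(g)$,*

$$\Big\|\big(|y|+\epsilon\Gamma(y)+\epsilon^2\big)\big(d_t-\psi(S(g))\big)\Big\|\le4K\Big(\sum_{j=0}^tb_{t,j}\|g_{t-j}-g\|^2\Big)^{1/2}. \tag{7}$$

**Proof.** We have $a_{t,j}\le\beta_1^j$ and $(1-\beta_2)\beta_2^j\le b_{t,j}\le\beta_2^j$, so $\sum_ja_{t,j}^2/b_{t,j}\le K^2$. Cauchy–Schwarz gives $|m_{t,i}|\le K\sqrt{v_{t,i}}$, which proves the first claim.

Let $w=S(g)$ and $\delta_i^2=\sum_jb_{t,j}(u_{t-j,i}-w_i)^2$. In the same way $|m_{t,i}-w_i|\le K\delta_i$, and the triangle inequality gives $\big|\sqrt{v_{t,i}}-|w_i|\big|\le\delta_i$. Therefore

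$$(|w_i|+\epsilon)\,|d_{t,i}-\psi(w_i)|=\big|(|w_i|-\sqrt{v_{t,i}})\,d_{t,i}+m_{t,i}-w_i\big|\le2K\delta_i. \tag{8}$$

For any two vectors $z,z'$,

$$(\|z\|+\epsilon)\left\|\frac{z'}{\|z'\|+\epsilon}-\frac z{\|z\|+\epsilon}\right\|=\left\|z'-z+\frac{\|z\|-\|z'\|}{\|z'\|+\epsilon}z'\right\|\le2\|z'-z\|. \tag{9}$$

Multiply (8) by $\Gamma(y)_i+\epsilon$, square, and sum over $i$. Applying (9) in each tensor gives (7). ∎

The weights $b_{t,j}$ form a truncated geometric law, so $\sum_jb_{t,j}j^2\le2/(1-\beta_2)^2$. For exact gradients of an $L$-smooth function and steps at most $\eta$, we have $\|g_{t-j}-g_t\|\le jL\eta K\sqrt p$. Then (7) yields

$$\big\|(|y_t|+\epsilon\Gamma(y_t)+\epsilon^2)(d_t-h_t)\big\|\le\frac{6K^2\sqrt p\,L\eta}{1-\beta_2}. \tag{10}$$

**Lemma A.2.** *If $u=\phi(u)$, then $\|\phi(\psi(u))\|\ge\rho_n\|\psi(u)\|$.*

**Proof.** Since $\rho_n\le1$, it suffices to treat one non-zero row, of length $2\le l\le n$. Up to a change of sign, $\sum_i\psi(u_i)\ge0$. Let $k\in[1,l-1]$ be the number of positive entries. Let $P$ be the sum of $\psi(u_i)$ over these entries, and $Q$ the sum of $|\psi(u_i)|$ over the others. Subadditivity and $\sum_iu_i=0$ give

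$$Q\ge\psi\Big(\sum_{u_i<0}|u_i|\Big)=\psi\Big(\sum_{u_i>0}u_i\Big)\ge\frac Pk.$$

Since $Q\le P$ and $\|\psi(u)\|^2\ge P^2/k+Q^2/(l-k)$, we obtain

$$\frac{(P-Q)^2}{\|\psi(u)\|^2}\le\frac{(k-1)^2}{k+1/(l-k)}\le\frac{(l-2)^2}l.$$

The last step is an equality if $k=l-1$. If $k\le l-2$, it follows from $k-2+\frac1k\le l-4+\frac1{l-2}\le l-4+\frac4l$. Finally,

$$\|\phi(\psi(u))\|^2=\|\psi(u)\|^2-\frac{(P-Q)^2}l\ge\rho_l^2\|\psi(u)\|^2,$$

and $\rho_l\ge\rho_n$. ∎

**Proof of Theorem 3.2 (i).** The positive constants $c,C$ may change from line to line. They do not depend on $F$, $x_0$ or the schedule.

*Step 1: a Lyapunov function of the centered gradient.* With $R_k=\|y_{I_k}\|+\epsilon$, define

$$V(y)=\sum_{k=1}^DR_k\sum_{i\in I_k}\Psi(y_i/R_k).$$

For $|z|\le1$ we have $z^2/4\le\Psi(z)\le z^2/(2\epsilon)$, so

$$\sum_k\frac{\|y_{I_k}\|^2}{4R_k}\le V(y)\le\frac{\|y\|^2}{2\epsilon^2}. \tag{11}$$

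On the tensor $I_k$, with $u=y_{I_k}/R_k$, differentiation gives

$$\nabla V(y)_{I_k}=\psi(u)-\Theta(u)\frac u{\|u\|},\qquad\Theta(u)=\sum_i\big(u_i\psi(u_i)-\Psi(u_i)\big).$$

The second term is read as zero at $u=0$. It is Lipschitz in $u$, because $\Theta$ is Lipschitz on the unit ball and $\Theta(0)=0$. By (9), $\nabla V$ is thus globally Lipschitz. Furthermore,

$$0\le\Theta(u)=\epsilon\sum_i\int_0^{|u_i|}\frac{\psi(z)}{z+\epsilon}\,dz\le\epsilon\ln(1+1/\epsilon)\|\psi(u)\|_1\le\gamma\|\psi(u)\|.$$

Hence $w_t=\phi(\nabla V(y_t))$ satisfies $\|w_t-\phi(h_t)\|\le\gamma\|h_t\|$. By Lemma A.2, $(\rho_n-\gamma)\|h_t\|\le\|w_t\|\le2\|h_t\|$. Since $\langle w_t,h_t\rangle=\langle w_t,\phi(h_t)\rangle$,

$$\langle w_t,h_t\rangle-\rho\|w_t\|\|h_t\|\ge\|w_t\|\big(\|w_t\|-(\gamma+\rho)\|h_t\|\big)\ge(\rho_n-\gamma)(\rho_n-2\gamma-\rho)\|h_t\|^2. \tag{12}$$

*Step 2: the memory of Adam.* Let $q=\sqrt{\beta_2}$ and $E_t=\sum_{l=1}^tq^l\eta_{t-l}\|d_{t-l}\|$. By (7),

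$$\|d_t-h_t\|\le\frac{4KL}{\epsilon^2}\sum_jq^j\|x_{t-j}-x_t\|\le CE_t.$$

By (5), $y_{t+1}-y_t=-\eta_t\bar L\,\phi(d_t+\zeta_t)$ with $\|\zeta_t\|\le\rho\|d_t\|$. The smoothness of $V$ and (12) give

$$V(y_{t+1})\le V(y_t)-c\eta_t\|h_t\|^2+C\eta_t\|h_t\|E_t+C\eta_t^2(\|h_t\|^2+E_t^2).$$

We also have $E_{t+1}=q(E_t+\eta_t\|d_t\|)\le(q+C\eta_t)E_t+\eta_t\|h_t\|$. For small $\eta_t$, Young's inequality and $q^2<q$ yield

$$V(y_{t+1})\le V(y_t)-c\eta_t\|h_t\|^2+C\eta_tE_t^2,\qquad E_{t+1}^2\le qE_t^2+C\eta_t^2\|h_t\|^2.$$

So there is $\bar\eta>0$ such that $W_t=V(y_t)+E_t^2$ satisfies

$$W_{t+1}\le W_t-c\eta_t(\|h_t\|^2+E_t^2)\qquad\text{whenever }\eta_t\le\bar\eta. \tag{13}$$

*Step 3: convergence.* Inequality (13) holds for all large $t$. Thus $W_t$ is bounded, and so is $y_t$ by (11). On a bounded set, the quantities $\|h_t\|^2$, $\|y_t\|^2$ and $V(y_t)$ are comparable. Hence there are $c',C'>0$, depending on the trajectory, such that for large $t$

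$$W_{t+1}\le(1-c'\eta_t)W_t,\qquad\|d_t\|\le C'\sqrt{W_t}.$$

Since $\tau_t\to\infty$, we get $W_t\to0$ and $y_t\to0$. Moreover $\frac{c'}2\eta_t\sqrt{W_t}\le\sqrt{W_t}-\sqrt{W_{t+1}}$, so $\sum_t\eta_t\|d_t\|<\infty$ and $x_t$ converges. ∎

**Proof of Theorem 3.2 (ii).**

*Step 1: the quadratic.* On the fixed row, $h^*=\psi(\nu)$ has entries $(-Q,\dots,-Q,P)$, where $Q=\psi(\alpha)\le P\le1$. We have $P/Q\le1/Q\le1+n\epsilon$ and $\|h^*\|\ge Q\sqrt n$. Therefore

$$\frac{\langle\nu,h^*\rangle}{\|h^*\|}\le\frac{(P+Q)\sqrt{1-1/n}}{Q\sqrt n}\le\rho_n+\epsilon\sqrt{n-1}\le\rho_n+\gamma<\rho.$$

Let $\mathcal P$ be the plane spanned by $\nu$ and the indicator vector of the row. It contains $\psi(s\nu)$ for every real $s$. Let $J$ vanish on $\mathcal P^\perp$ and act on $\mathcal P$ as the orthogonal reflection that exchanges $h^*/\|h^*\|$ and $-\nu$. Set

$$H=\bar L(I+\rho J),\qquad F(x)=\tfrac12\langle x,Hx\rangle.$$

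The eigenvalues of $H$ are $\mu$, $\bar L$ and $L$, and

$$\langle\nu,Hh^*\rangle=\bar L\big(\langle\nu,h^*\rangle-\rho\|h^*\|\big)=-2c\qquad\text{for some }c>0.$$

The tensors evolve independently under this loss, so we may assume $D=1$.

*Step 2: an invariant region.* Write $\phi(Hx)=r\nu+z$ with $z\perp\nu$. The orthogonal projector $\Pi=\phi-\nu\nu^\top$ has its range in $\mathcal P^\perp$, so $z=\bar L\Pi x$ and

$$r_{t+1}=r_t-\eta_t\langle\nu,Hd_t\rangle,\qquad z_{t+1}=z_t-\eta_t\bar L\Pi d_t.$$

Let $U=\{x:r>R,\ \|z\|<\delta r\}$ and $\eta=\sup_t\eta_t$, and suppose that $x_t\in U$. By (10), $\|d_t-h_t\|\le C_1/R$, with $C_1$ independent of $\delta$ and $R$. Also, $S(Hx)\to\nu$ uniformly on $U$ as $\delta\to0$ and $R\to\infty$. We can thus fix $\delta$ so that, for all large $R$,

$$r_{t+1}\ge r_t+c\eta_t. \tag{14}$$

If $\|z_t\|\le\delta r_t/2$, then $\|z_{t+1}\|\le\delta r_t/2+\eta\bar LK\sqrt p<\delta r_{t+1}$ for large $R$.

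Otherwise, let $G=\|y_t\|+\epsilon$. Since $z_t\perp\mathcal P$ and $\psi$ is increasing,

$$\langle z_t,h_t\rangle=\Big\langle z_t,\ \psi\Big(\frac{r_t\nu+z_t}G\Big)-\psi\Big(\frac{r_t\nu}G\Big)\Big\rangle\ge0.$$

Hence $\langle z_t,d_t\rangle\ge-C_1\|z_t\|/R$, and for large $R$,

$$\|z_{t+1}\|-\|z_t\|\le\frac{\|z_{t+1}\|^2-\|z_t\|^2}{2\|z_t\|}\le\eta_t\left(\frac{\bar LC_1}R+\frac{\eta\bar L^2K^2p}{\delta R}\right)\le\delta c\eta_t.$$

In both cases $x_{t+1}\in U$. So if $x_0\in U$, then (14) holds for all $t$ and $F(x_t)\ge r_t^2/(2L)\ge c^2\tau_t^2/(2L)$. The set $U$ is open, and it contains the ball of any given radius around $sH^{-1}\nu$ once $s$ is large. ∎

### A.3 Arbitrary learning rates

A coordinate of $d_t$ can exceed $1$ in absolute value. The next lemma, adapted from [17], shows that it cannot do so on average over long windows.

**Lemma A.3.** *If $\beta_1\le\beta_2$, there is $C=C(\beta_1,\beta_2)$ such that $\sum_{t=t_0}^{t_0+T-1}d_{t,i}^2\le T+C\ln(1/\epsilon)$ for all $i,t_0,T$.*

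**Proof.** We drop the index $i$, and set $u_t=0$ for $t<0$ and $\epsilon'=(1-\beta_2)\epsilon^2$. For $t\in\mathbb Z$, let

$$A_t=(1-\beta_1)\sum_{j\ge0}\beta_1^j(u_{t-j}^2+\epsilon'),\qquad B_t=(1-\beta_2)\sum_{j\ge0}\beta_2^j(u_{t-j}^2+\epsilon').$$

Jensen's inequality and $1-\beta_1^{t+1}\ge1-\beta_2^{t+1}\ge1-\beta_2$ give $d_t^2\le m_t^2/(v_t+\epsilon^2)\le A_t/B_t$. Substituting $(1-\beta_2)(u_t^2+\epsilon')=B_t-\beta_2B_{t-1}$ into $A_t$ gives

$$A_t=B_t+\sum_{j\ge1}c_j(B_t-B_{t-j}),\qquad c_j=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\beta_1^{j-1}\ge0.$$

Thus $d_t^2\le1+\sum_jc_j\ln(B_t/B_{t-j})$. Since $\epsilon'\le B_t\le1+\epsilon'$, the sum of $\ln(B_t/B_{t-j})$ over any window telescopes to at most $j\ln(1+1/\epsilon')$. We conclude with $\sum_jjc_j<\infty$. ∎

**Proof of Theorem 3.3.** Set $\theta=1/(4Kn)$ and $c=\rho_n(\rho_n-\rho)$. Given $t$, let $Y=\|y_t\|_1$ and $T=\lfloor\theta Y/(\eta\bar L)\rfloor$. One step changes $y_t$ by at most $\eta LKn$ in $\ell^1$ norm. As $L\le2\bar L$,

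$$Y/2\le\|y_{t+j}\|_1\le3Y/2\qquad\text{for }0\le j\le T. \tag{15}$$

*Claim.* There is $C_0=C_0(n,\rho,\beta_1,\beta_2)$ such that, if $\epsilon\le1/C_0$ and $Y\ge Y_*:=C_0(\eta L\ln(1/\epsilon)+\epsilon)$, then $\|y_{t+T}\|_1\le(1-c\theta)Y$.

Suppose not, and take a sequence of counterexamples with $C_0\to\infty$. Put $\Delta=\eta\bar L/Y$. Along the sequence, $\epsilon$, $\epsilon/Y$ and $\Delta\ln(1/\epsilon)$ tend to zero. Define piecewise linear curves on $[0,\theta]$ by

$$\mathsf y(j\Delta)=y_{t+j}/Y,\qquad\mathsf x(j\Delta)=\bar L(x_t-x_{t+j})/Y.$$

The slopes of $\mathsf x$ are the vectors $d_{t+j}$. Both curves are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. We keep the names $\mathsf x,\mathsf y$ for the limits and set $\mathsf d=\mathsf x'$. Three properties hold almost everywhere.

1. We have $\|\mathsf y'+\phi(\mathsf d)\|\le\rho\|\mathsf d\|$. To see this, apply (5) between two times, project with $\phi$, pass to the limit and differentiate.
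2. We have $|\mathsf d_i|\le1$. By Lemma A.3 and Cauchy–Schwarz, $\mathsf x_i$ changes over $j$ steps by at most $\Delta\sqrt{j(j+C\ln(1/\epsilon))}=j\Delta+o(1)$.
3. We have $\mathsf d_i=\operatorname{sign}\mathsf y_i$ wherever $\mathsf y_i\ne0$. On a compact interval where $\mathsf y_i\ne0$, the ratios $|y_{t+j,i}|/Y$ are bounded below. Then (10) gives $d_{t+j,i}-h_{t+j,i}\to0$ uniformly. By (15), $|u_{t+j,i}|$ is also bounded below. Since $\epsilon\to0$, $h_{t+j,i}$ tends to the sign of $\mathsf y_i$.

The vector $\mathsf y$ is centered, and it is non-zero by (15). So $\mathsf d$ has one entry equal to $1$ and one equal to $-1$. The sum $\Sigma$ of its other entries satisfies $|\Sigma|\le n-2$, hence

$$\|\mathsf d\|^2\ge2+\frac{\Sigma^2}{n-2}\ge\frac{n\Sigma^2}{(n-2)^2}.$$

It follows that $\|\phi(\mathsf d)\|^2=\|\mathsf d\|^2-\Sigma^2/n\ge\rho_n^2\|\mathsf d\|^2$. Since $\mathsf y_i'=0$ almost everywhere on $\{\mathsf y_i=0\}$, we obtain almost everywhere

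$$\big(\|\mathsf y\|_1\big)'=\langle\mathsf d,\mathsf y'\rangle=\langle\phi(\mathsf d),\mathsf y'\rangle\le-\|\phi(\mathsf d)\|\big(\|\phi(\mathsf d)\|-\rho\|\mathsf d\|\big)\le-2c.$$

Thus $\|\mathsf y(\theta)\|_1\le1-2c\theta$, whereas the counterexamples give $\|\mathsf y(\theta)\|_1\ge1-c\theta$. This proves the claim.

Each application of the claim lowers the norm by at least $c\theta Y$ in at most $\theta Y/(\eta\bar L)$ steps. So $\|y_t\|_1$ falls below $Y_*$ within $\|y_0\|_1/(c\eta\bar L)$ steps. Any later excursion above $Y_*$ starts below $Y_*+\eta LKn$. By the claim and (15), it stays below $\frac32(Y_*+\eta LKn)$. The theorem follows from $\|y\|\le\|y\|_1\le\sqrt n\|y\|$. ∎

### A.4 Divergence under noise

We show that the largest weight is always pushed down on average. Let $e_1,\dots,e_n$ be the canonical basis. For $b\in(0,1]$ and $v\in[0,1]$, define the odd increasing function

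$$\chi_{b,v}(w)=\frac w{\sqrt{bw^2+v}+\epsilon}.$$

**Lemma A.4.** *There is $c_0>0$ such that, whenever $x_i=\max_lx_l$, the average $\frac1n\sum_l\chi_{b,v}\big(S(x-e_l)_i\big)$ is non-negative, and is at least $c_0$ if $b\ge1-\beta_2$.*

**Proof.** Let $w_l=S(x-e_l)_i$ and $y=\phi(x)$. Then $y_i\ge0$ and $\|y\|\le\|y\|_1\le2ny_i$. For $l\ne i$,

$$1\ge w_l=\frac{y_i+1/n}{\|y-\phi(e_l)\|+\epsilon}\ge\frac{y_i+1/n}{2ny_i+2}=\frac1{2n}.$$

The function $G(x)=\sum_l\Psi(\|\phi(x-e_l)\|)$ is convex and invariant under permutations of the coordinates. Its gradient is $\sum_lS(x-e_l)$. Monotonicity of $\nabla G$ between $x$ and its image under a transposition shows that $\partial_iG(x)\ge\partial_lG(x)$ if $x_i>x_l$. If $x_i=x_l$, the two are equal by symmetry. The partial derivatives sum to zero, so $\sum_lw_l=\partial_iG(x)\ge0$.

Hence $w_i\ge-W$, where $W=\sum_{l\ne i}w_l$, and

$$\sum_l\chi_{b,v}(w_l)\ge\sum_{l\ne i}w_l\left(\frac1{\sqrt{bw_l^2+v}+\epsilon}-\frac1{\sqrt{bW^2+v}+\epsilon}\right).$$

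Since $n\ge3$, we have $W>w_l$ for $l\ne i$, so the right-hand side is positive. By continuity it has a positive minimum over $w_l\in[\frac1{2n},1]$, $b\in[1-\beta_2,1]$ and $v\in[0,1]$. ∎

**Proof of Theorem 3.4.**

*Step 1: the noise.* Let $\xi=0$ with probability $1-q$, and $\xi=B\phi(e_l)$ with probability $q/n$ for each $l$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le qB^2$. The mini-batch gradient is $g_t=x_t-\bar\xi_t$, where $\bar\xi_t$ is the batch mean.

A batch contains exactly one non-zero sample with probability $p_1=Bq(1-q)^{B-1}$. In that case $\bar\xi_t$ is uniform on $\{\phi(e_l)\}_l$. It contains two or more with probability $p_2\le B^2q^2$. We choose $q$ so small that $qB^2\le\sigma^2$ and

$$3c:=(1-\beta_1)c_0p_1-p_2/\epsilon>0.$$

*Step 2: the drift of one coordinate.* Let $\mathcal G_s$ be the $\sigma$-field generated by the batches before time $s$. Fix an integer $\ell$, a coordinate $i$, and a time $t$ so large that $\eta_s\le\bar\eta$ for all $s\ge t-\ell$. Obtain $\tilde x$ from $x_{t-\ell}$ by raising its $i$-th entry to the largest entry, and let $\Delta_i\ge0$ be the amount added. Define

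$$\tilde u_j=S(\tilde x-\bar\xi_{t-j})_i,\qquad\tilde d=\frac{\sum_{j=0}^\ell a_{t,j}\tilde u_j}{\big(\sum_{j=0}^\ell b_{t,j}\tilde u_j^2\big)^{1/2}+\epsilon}.$$

Given $\mathcal G_{t-\ell}$, the variables $\tilde u_0,\dots,\tilde u_\ell$ are independent. If we also condition on all of them except $\tilde u_j$, the $j$-th term of $\tilde d$ is $a_{t,j}\chi_{b_{t,j},v}(\tilde u_j)$ for a fixed $v\in[0,1]$.

A batch of zeros gives $\tilde u_j\ge0$. Lemma A.4 handles batches with one non-zero sample. For the other batches we use $|\chi_{b,v}(\tilde u_j)|\le1/\epsilon$. Since $a_{t,0}\ge1-\beta_1$ and $b_{t,0}\ge1-\beta_2$, we get $\mathbb E[\tilde d\mid\mathcal G_{t-\ell}]\ge3c$.

By (9), $|u_{t-j,i}-\tilde u_j|\le\frac2\epsilon(\Delta_i+\ell\bar\eta K\sqrt n)$ for $j\le\ell$. Omitting the terms $j>\ell$ changes $m_{t,i}$ and $\sqrt{v_{t,i}}$ by $O(\beta_2^{\ell/2})$. The map $(m,s)\mapsto m/(s+\epsilon)$ is Lipschitz on $[-1,1]\times[0,1]$. Hence, with $C$ independent of $t,\ell,\bar\eta$,

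$$\mathbb E[d_{t,i}\mid\mathcal G_{t-\ell}]\ge3c-C\big(\Delta_i+\ell\bar\eta+\beta_2^{\ell/2}\big). \tag{16}$$

*Step 3: the largest weight.* Let $\Phi(x)=\delta\ln\sum_ie^{x_i/\delta}$, so that $\Phi(x)\ge\max_ix_i$. Its gradient $\pi(x)$ is a probability vector and is $1/\delta$-Lipschitz. Moreover,

$$\sum_i\pi_i(x_{t-\ell})\Delta_i\le\sum_i\Delta_ie^{-\Delta_i/\delta}\le n\delta.$$

Set $Z_t=\langle\pi(x_{t-\ell}),d_t\rangle$. Choose $\delta$ small, then $\ell$ large, then $\bar\eta$ small. By (16) and the mean value theorem, for all large $t$,

$$\mathbb E[Z_t\mid\mathcal G_{t-\ell}]\ge2c,\qquad\Phi(x_{t+1})-\Phi(x_t)\le-\eta_tZ_t+\eta_t\frac{(\ell+1)\bar\eta K^2n}\delta\le-\eta_t(Z_t-c).$$

The variables $X_t=Z_t-\mathbb E[Z_t\mid\mathcal G_{t-\ell}]$ are bounded by $2K$. They are martingale differences along each residue class modulo $\ell+1$. Since $\eta_t$ is bounded, $\sum_t\eta_t^2/\tau_{t+1}^2<\infty$, so $\sum_t\eta_tX_t/\tau_{t+1}$ converges almost surely. Kronecker's lemma gives $\sum_{s<t}\eta_sX_s=o(\tau_t)$. Summing the increments of $\Phi$ yields $\limsup\Phi(x_t)/\tau_t\le-c$. ∎

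### A.5 Convergence with a second centering

**Proof of Theorem 3.5.** Since $\|\phi(d_t)\|\le K\sqrt p$ and $\phi$ is self-adjoint, smoothness gives

$$\langle y_t,d_t\rangle\le\frac{F(x_t)-F(x_{t+1})}\eta+\frac{L\eta K^2p}2. \tag{17}$$

We apply (7) with $g=\nabla F(x_t)$ and use

$$\|g_{t-j}-\nabla F(x_t)\|\le\|g_{t-j}-\nabla F(x_{t-j})\|+jL\eta K\sqrt p.$$

The inequalities of Minkowski and Jensen then yield

$$\mathbb E\langle y_t,h_t-d_t\rangle\le\sqrt p\;\mathbb E\big\||y_t|(d_t-h_t)\big\|\le\frac{4K\sigma\sqrt p}{\sqrt B}+\frac{6K^2pL\eta}{1-\beta_2}. \tag{18}$$

Finally,

$$\langle y_t,h_t\rangle=\sum_i\frac{y_{t,i}^2}{|y_{t,i}|+\epsilon\Gamma(y_t)_i+\epsilon^2}\ge\frac{\|y_t\|^2}{(1+\epsilon)\|y_t\|+\epsilon^2}\ge\frac{\|y_t\|-\epsilon^2}{1+\epsilon}.$$

Combine this with (17) and (18), average over $t<T$, and use $F\ge0$. ∎
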